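# Equilibrium Selection by Tâtonnement in Infinite Economies with Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study price adjustment in exchange economies with countably many consumers and commodities and a stock of fiat money. Such economies may have a continuum of equilibria, many of them inefficient. We assume that the economy is connected and locally finite, and that demands are gross substitutes with uniform elasticity bounds. No stationarity is required. We show that a damped power method tâtonnement converges to one and the same equilibrium from all positive initial prices of finite total value. If money can have value, this is the monetary equilibrium with the lowest prices. Otherwise it is the only equilibrium. If equilibrium budget shares are bounded away from zero, the limit is Pareto efficient. In overlapping generations economies with a first date that satisfy these assumptions, it is the only efficient equilibrium. Without the bound on shares, even a Cobb-Douglas economy may have no efficient equilibrium.

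**Keywords:** tâtonnement, power method, gross substitutes, overlapping generations, fiat money, Pareto efficiency

**JEL Classification codes:** C62, D51, D61, E40

## 1 Introduction

In a finite connected economy with gross substitutes, the equilibrium is unique and efficient, and tâtonnement finds it (Arrow et al., 1959; McKenzie, 1960). Cole and Fleischer (2008) add rates of convergence in discrete time. For Cobb-Douglas utilities, Eaves (1985) identifies equilibrium prices with the stationary state of a Markov chain. Shikhman et al. (2017) show that the power method for this chain is a tâtonnement, and that its averaged version converges whenever an equilibrium exists.

With infinitely many consumers and commodities, uniqueness and efficiency both fail, even for Cobb-Douglas utilities. The economy of Samuelson (1958) has a continuum of equilibria. One of them is efficient, and in it intrinsically useless money has value (see Gale, 1973). The criterion of Cass (1972) and Balasko and Shell (1980) recognizes efficient equilibria, but Cass et al. (1979) show that there may be none. Existence is known for classes of stationary economies (Benveniste and Cass, 1986), for generic nearly stationary ones (Burke, 1995), and for economies that are prone to savings (Dognini, 2026a). None of this explains why markets should find an efficient equilibrium. Lucas (1986) shows that adaptive price forecasts do so in a stationary example with one commodity per date. Dognini (2026b) studies selection by monetary policy.

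In this paper, we show that tâtonnement makes the selection. We consider connected economies in which each consumer deals in finitely many commodities and each commodity has finitely many traders. Demands are gross substitutes, with own-price elasticities uniformly bounded and income elasticities uniformly positive. Commodities may be indexed by dates, events or locations, and tastes and endowments need not repeat. The auctioneer holds the price of money at one and moves every other price in the direction of its excess demand, without overshooting. He starts from prices that give the total endowment a finite value, as when they are chosen from the unit simplex. There are three main results.

1. With a common constant step size, the process converges, and its limit depends neither on the step size nor on the initial prices. Money has value in the limit exactly when it has value in some equilibrium. Otherwise the price level diverges and relative prices converge.
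2. If equilibrium budget shares are bounded away from zero, the limit is Pareto efficient.
3. If, in addition, the economy consists of overlapping generations and has a first date, every other equilibrium is inefficient. Convergence then holds for asynchronous steps as well.

In the last class of economies, therefore, *an equilibrium is efficient if and only if it is the limit of this tâtonnement*. The main tool is an inequality which bounds the variation of the ratio between any prices of finite value and equilibrium prices by the price of money plus the value of unsold commodities.

Section 2 sets up the model. Section 3 defines the tâtonnement and establishes its convergence and the efficiency of its limit. Section 4 treats overlapping generations, and gives a linear rate for certain starts and steps when real money balances do not vanish. Proofs are collected in the Appendix.

**Notation.** For vectors indexed by commodities, $py=\sum_j p_jy_j$ is the scalar product and $p\circ y$ is the componentwise product. Ratios, inequalities, limits, maxima $\vee$ and minima $\wedge$ are componentwise. The vector of ones is $\mathbf 1$, and $a_+=\max\{a,0\}$. A vector $p>0$ has *finite value* if $\sum_jp_j<\infty$.

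## 2 Exchange economy with infinitely many commodities

Let $I$ and $J$ be countable sets of consumers and commodities. Consumer $i$ desires the commodities in a set $J_i$, owns $\omega_{ij}\ge0$ units of commodity $j$, and holds $m_i\ge0$ units of fiat money. Units are chosen so that $\sum_i\omega_{ij}=1$ for all $j$ and $\sum_im_i=1$. We write $l\to j$ if some consumer owns $l$ and desires $j$.

**Assumption 1 (Access)** *Each consumer desires a finite nonempty set of commodities and owns a finite nonempty set. Each commodity is desired by a finite nonempty set of consumers and owned by finitely many. Any commodity can be reached from any other by a chain of arrows.*

The last condition is the symmetric access of Eaves (1985) for an economy without submarkets.

The utility function $u_i$ on $\mathbb R_+^{J_i}$ is continuous, quasi-concave, and strictly increasing on positive bundles. At prices $p>0$ and income $b>0$ it has a unique maximizer $x_i(p,b)$, which is positive. We put $x_{ij}=0$ for $j\notin J_i$.

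**Assumption 2 (Gross substitutes)** *There are constants $\sigma\ge1\ge\theta>0$ such that for all $i$ and $j\in J_i$:*

(i) *$x_{ij}(p,b)$ is nondecreasing in $p_l$ for $l\ne j$,*

(ii) *$p_j^\sigma x_{ij}(p,b)$ is nondecreasing in $p_j$,*

(iii) *$b^{-\theta}x_{ij}(p,b)$ is nondecreasing in $b$.*

Cobb-Douglas utilities satisfy this with $\sigma=\theta=1$. CES utilities with elasticities of substitution in $[1,\sigma]$ satisfy it with $\theta=1$. Neither homotheticity nor separability is required. Assumptions 1 and 2 hold throughout the paper.

The function $p_j^\sigma x_{ij}(p,b)$ is nondecreasing in all arguments and homogeneous of degree $\sigma$. Hence, if $b'/b$ and all $p'_l/p_l$ with $l\in J_i$ lie in $[\lambda,\Lambda]$, then
$$(\lambda/\Lambda)^\sigma\le\frac{x_{ij}(p',b')}{x_{ij}(p,b)}\le(\Lambda/\lambda)^\sigma .\tag{1}$$
In particular, demand is continuous. If $j$ is a cheapest commodity in $J_i$ and $b\ge p_j$, then (i) and (iii) give
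$$x_{ij}(p,b)\ge x_{ij}(\mathbf 1,1)\,(b/p_j)^\theta .\tag{2}$$

A *price system* $(p,\mu)$ consists of commodity prices $p>0$ and a price of money $\mu\ge0$. It determines the incomes $b_i=p\omega_i+\mu m_i$ and the demands $x_{ij}=x_{ij}(p,b_i)$. Budget shares, net purchases, aggregate demand and the value of excess demand are, respectively,
$$s_{ij}=\frac{p_jx_{ij}}{b_i},\qquad n_{ij}=p_j(x_{ij}-\omega_{ij}),\qquad X_j=\sum_ix_{ij},\qquad Z_j=p_j(X_j-1).$$
Each depends on finitely many prices. The value of unsold commodities is
$$V(p,\mu):=\sum_j\big(-Z_j(p,\mu)\big)_+ .$$
Summing the budget constraints gives the Walras Law in the form
$$\sum_jZ_j(p,\mu)=\mu\quad\text{if $p$ has finite value.}\tag{3}$$

**Definition 1 (Equilibrium and efficiency)** *A price system is an equilibrium if $X_j(p,\mu)=1$ for all $j$. Proportional equilibria are identified. An equilibrium is a barter equilibrium if $\mu=0$. Otherwise it is monetary, and we normalize $\mu=1$. It is efficient if there are no bundles $y_i\geq 0$ with $\sum_iy_i\le\mathbf 1$ and $u_i(y_i)\ge u_i(x_i)$ for all $i$, strictly for some $i$.*

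Welfare statements need one more assumption, which we mention whenever it is used.

**Assumption 3 (Nonvanishing shares)** *For each equilibrium there is $\delta>0$ such that $s_{ij}\ge\delta$ for all $i$ and $j\in J_i$.*

**Lemma 1 (Sufficient conditions)** *Assumption 3 holds in each of the following cases:*

(a) *utilities are Cobb-Douglas, and the normalized exponents $\alpha_{ij}$, $j\in J_i$, are bounded away from zero;*

(b) *the numbers $x_{ij}(\mathbf 1,1)$ and $\omega_{ij}$, $j\in J_i$, are bounded away from zero.*

**Proof:** See Appendix.

**Example 1 (Samuelson economy)** Commodities are dates $t\ge1$. Consumer $t\geq1$ owns $3/4$ of commodity $t$ and $1/4$ of commodity $t+1$, and spends equally on both. Consumer $0$ holds the money, owns $1/4$ of commodity $1$ and desires only that commodity. Markets clear if and only if $3p_t-p_{t+1}=8\mu$ for all $t$. The equilibria are thus $p_t=4\mu+c\,3^t$ with $c\ge0$ and $c+\mu>0$. Only the one with $c=0$ is efficient.

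## 3 Tâtonnement with money

The auctioneer starts from $p(0)>0$ and sets
$$p_j(k+1):=p_j(k)\,X_j\big(p(k),1\big)^{h_j(k)},\qquad 0\le h_j(k)\le\frac1\sigma,\qquad\sum_kh_j(k)=\infty .\tag{T}$$
The steps may be chosen adaptively, and a market may be skipped by taking $h_j(k)=0$. We call the steps *uniform* if they all equal one constant $h$.

For Cobb-Douglas utilities and $h=1$, this is tâtonnement T1 of Shikhman et al. (2017) with money added to incomes:
$$p(k+1)=Ap(k)+\sum_im_i\alpha_i,\qquad A_{jl}=\sum_i\alpha_{ij}\omega_{il}.$$
If $p(0)=\sum_im_i\alpha_i$, then $p(k)/(k+1)$ is exactly their averaged tâtonnement T2. The initial price vector, which T2 mixes in at every round, thus acts as a stock of money.

**Lemma 2 (Monotonicity)**

(a) *Two runs of (T) with the same steps and $q(0)\le p(0)$ satisfy $q(k)\le p(k)$ for all $k$.*

(b) *If $X(p(k),1)\ge\mathbf 1$ for $k=0$, this holds for all $k$ and prices are nondecreasing. The same is true with the inequality reversed and prices nonincreasing.*

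(c) *If $p(k)$ converges to a finite positive vector, the limit is a monetary equilibrium.*

(d) *If $p(0)$ has finite value, so has every $p(k)$, and $V(p(k),1)$ is nonincreasing.*

**Proof:** See Appendix.

Part (d) is a discrete counterpart of the Lyapunov function of McKenzie (1960). Here $V$ need not tend to zero, and we use only that it stays bounded.

The next lemma compares two price systems $(p,\mu)$ and $(q,\nu)$. Put $\phi=q/p$ and $a^i_{lj}=p_l\omega_{il}s_{ij}(p,\mu)$. The number $a^i_{lj}$ is the revenue from $l$ that consumer $i$ spends on $j$. For $\lambda>0$ let $S=\{j\mid\phi_j>\lambda\}$ and
$$\Delta_i(\lambda):=(\nu-\lambda\mu)_+m_i+\sum_{j\in S}\big(\lambda n_{ij}(p,\mu)-n_{ij}(q,\nu)\big).$$

**Lemma 3 (Level sets)** *For every consumer $i$,*
$$\Delta_i(\lambda)\ge\theta\sum_{j\in S}\sum_la^i_{lj}(\lambda-\phi_l)_+,\tag{4}$$
$$\Delta_i(\lambda)\ge\frac\theta2\sum_{j\notin S}\sum_la^i_{lj}\min\{\lambda,(\phi_l-\lambda)_+\}.\tag{5}$$
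*Consequently, for $L>0$ and $\psi=\phi\wedge L\mathbf 1$,*
$$\int_0^L\Delta_i(\lambda)\,d\lambda\ge\frac\theta{10}\sum_{l,j}a^i_{lj}(\psi_l-\psi_j)^2.\tag{6}$$
*If $(p,\mu)$ is an equilibrium and $q$ has finite value, then*
$$\sum_i\Delta_i(\lambda)=(\nu-\lambda\mu)_+-\sum_{j\in S}Z_j(q,\nu),\tag{7}$$
*and therefore*
$$\sum_{i,l,j}a^i_{lj}(\psi_l-\psi_j)^2\le\frac{10L}\theta\big(\nu+V(q,\nu)\big).\tag{8}$$

**Proof:** See Appendix.

Comparing a solution with each member of a one-parameter family of stationary solutions follows the method of Kruzhkov (1970) for conservation laws. The point of (8) is that $p$ may have infinite value. By (3), this is so in every monetary equilibrium.

**Lemma 4 (Comparison)** *Let $(p,\mu)$ be an equilibrium, and let $q$ have finite value and satisfy $X(q,1)\ge\mathbf 1$.*

(a) *If $\mu=1$, then $q\le p$.*

(b) *If $q_j\le\lambda p_j$ for all commodities desired by money holders, then $q\le\lambda p$.*

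**Proof:** See Appendix.

**Theorem 1 (Convergence)** *Let Assumptions 1 and 2 hold, and let $p(0)$ have finite value.*

(a) *If a monetary equilibrium exists, there is a componentwise least one, $p^*$. If the steps are uniform, or if $p(0)\le p^*$, then $p(k)\to p^*$.*

(b) *Otherwise the economy has exactly one equilibrium $(p^*,0)$. For all steps allowed in (T), and all $j,l$,*
$$p_j(k)\to\infty\quad\text{and}\quad p_j(k)/p_l(k)\to p_j^*/p_l^*.$$

**Proof:** See Appendix.

In both cases we call the limit the *selected equilibrium*. Some restriction on $p(0)$ is necessary, because every monetary equilibrium is a rest point of (T).

**Example 2 (Lattice economy)** Index consumers and commodities by $\mathbb Z^d$. Consumer $i$ owns commodity $i$ and spends equally on its $2d$ neighbors, and consumer $0$ holds the money. Then $A$ is the transition matrix of the simple random walk. For $d\le2$ the walk is recurrent, so money becomes worthless and all relative prices tend to one. For $d\ge3$ equal prices are still a barter equilibrium, but they are not selected. Money keeps its value, and $p_j^*$ is the expected number of visits to $j$ at positive times by the walk started at $0$.

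**Theorem 2 (Efficiency)** *Under Assumptions 1–3, the selected equilibrium is efficient. More generally, an equilibrium $(p,\mu)$ is efficient whenever there are price systems $(q(k),\nu_k)$, with $q(k)$ of finite value, such that*
$$q(k)\to p\quad\text{and}\quad\sup_k\big[\nu_k+V(q(k),\nu_k)\big]<\infty .$$

**Proof:** See Appendix.

The usual proof of the first welfare theorem sums the budget constraints, and it breaks down when $p$ has infinite value. Our proof sums at prices built from the auctioneer's own announcements, which have finite value. Inequality (8) controls the error.

**Example 3 (Vanishing shares)** Assumption 3 cannot be dropped. Let $\alpha_1=1/2$ and $\alpha_{t+1}=2^{-2-1/\alpha_t}$. Consumer $t\ge1$ has utility $y_t^{1-\alpha_t}y_{t+1}^{\alpha_t}$. He owns $\alpha_{t+1}$ units of commodity $t+1$ and all of commodity $t$ that his predecessor does not own. Consumer $1$ holds the money.

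In any equilibrium, the budget constraints of the first $t$ consumers add up to $p_{t+1}(x_{t,t+1}-\alpha_{t+1})=\mu$. The same identity one date later gives $\alpha_{t+1}b_{t+1}\ge\mu$. Hence $p_{t+1}\ge(1-\alpha_{t+1})b_{t+1}\ge\mu/(2\alpha_{t+1})$, and so $x_{t,t+1}\le3\alpha_{t+1}$. The utility of consumer $t$ is at most $(3\alpha_{t+1})^{\alpha_t}<1/2$. Giving everybody half a unit of both his commodities is feasible and yields utility $1/2$. Thus no equilibrium is efficient.

**Remark 1 (Comparison to random walks)** The left side of (8) is the Dirichlet energy of the network of payments. The test functions in the proof of Theorem 2 are of the kind used to show that a network is recurrent (see Lyons and Peres, 2016). Benjamini et al. (2007) prove that the network weighted by the expected edge crossings of a transient reversible chain is recurrent. In a Cobb-Douglas economy, the payments at the selected monetary equilibrium are such expected crossings. Lemma 3 needs neither linearity nor reversibility.

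## 4 Overlapping generations

**Definition 2 (Overlapping generations economy)** *Each commodity $j$ has a date $t(j)\in\{1,2,\dots\}$, and each date has a finite nonempty set of commodities. Each consumer lives during an interval of dates, desires exactly the commodities of these dates, and owns no others. Money is held only by consumers alive at date 1.*

Prices are present values. Lifespans, tastes, endowments and the numbers of consumers and commodities may all change over time.

**Theorem 3 (Uniqueness of the efficient equilibrium)** *Let an overlapping generations economy satisfy Assumptions 1–3. Then:*

(a) *it has exactly one efficient equilibrium, namely the selected one;*

(b) *tâtonnement (T) converges to it, in the sense of Theorem 1, for every $p(0)$ of finite value and all steps allowed in (T).*

**Proof:** See Appendix.

For a rate of convergence we assume that the money stock always buys at least a fixed fraction of the supply of any commodity. This means that $p^*$ is bounded, as in Example 1. The auctioneer may then start from $p(0)=\mathbf 1$.

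**Theorem 4 (Linear rate)** *In the economy of Theorem 3, let the selected equilibrium be monetary with $\sup_jp_j^*<\infty$. Let $p(0)$ be bounded above and away from zero, and let the steps be bounded away from zero. Then there are $C,\gamma>0$ such that*
$$|p_j(k)-p_j^*|\le C\exp\big(C\,t(j)-\gamma k\big)\quad\text{for all } j,k.$$

**Proof:** See Appendix.

Under these hypotheses, all prices up to date $T$ are within $\varepsilon$ of their limits after $O(T+\ln(1/\varepsilon))$ rounds.

**Example 4 (No first date)** Uniqueness may fail if time is infinite in both directions. Take a two-period consumer as in Example 1 for every $t\in\mathbb Z$, and give the money to one of them. The chain $A$ is a random walk with drift, so it is transient and the selected equilibrium is monetary. But $(\mathbf 1,0)$ is also an equilibrium. It is efficient by Theorem 2: take $\nu_k=0$, $q_t(k)=1$ for $|t|\le k$, and $q_t(k)=2^{-|t|}$ otherwise.

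**Remark 2 (Comparison to earlier work on determinacy)** Kehoe et al. (1991) use gross substitutability in infinite economies to obtain uniqueness among equilibria of finite value, and to limit indeterminacy in overlapping generations models. Balasko and Shell (1981) analyze the log-linear model. Barbie and Kaul (2015) take a recursive approach to monetary equilibria and their optimality in a stochastic model with one commodity. Dognini (2026a) does not assume gross substitutes. He obtains efficient monetary equilibria in nonstationary economies that are prone to savings, and approximates them by solving the equilibrium equations backwards. Theorem 3 imposes no condition on savings, covers the barter and monetary cases together, and uses only observed aggregate demand. We know of no earlier theorem that identifies efficiency with convergence of tâtonnement in nonstationary economies with many commodities.

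## Appendix

Throughout, $G_j(p,\mu):=p_j^\sigma X_j(p,\mu)$. This function is nondecreasing in all arguments. For a vector $\psi$ put $\operatorname{osc}_i\psi:=\max_{j\in J_i}\psi_j-\min_{j\in J_i}\psi_j$. If $s_{ij}\ge\delta$ on $J_i$, then keeping only a maximizing and a minimizing $j$ gives
$$\sum_{l,j}a^i_{lj}(\psi_l-\psi_j)^2\ge\frac\delta2\,(p\omega_i)(\operatorname{osc}_i\psi)^2.\tag{9}$$

**Proof of Lemma 1:** In case (a), $s_{ij}=\alpha_{ij}$. In case (b), let $\varepsilon\le1$ be a common positive lower bound. In equilibrium $x_{ij}\le1$, so (2) gives $b_i\le\varepsilon^{-1/\theta}\min_{J_i}p_j$. Also $b_i\ge\varepsilon\max_{J_i}p_j$. Thus $p_j/b_i\in[\varepsilon^{1/\theta},1/\varepsilon]$ on $J_i$. By (1), the shares $s_{ij}=(p_j/b_i)\,x_{ij}(p/b_i,1)$ are bounded away from zero. □

**Proof of Lemma 2:** Let $p'$ be the successor of $p$ under steps $h_j$, and omit the argument $\mu=1$.

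(a) The new price $p'_j=p_j^{1-\sigma h_j}G_j(p)^{h_j}$ is nondecreasing in $p$.

(b) If $X(p)\ge\mathbf 1$, then $p'\ge p$ and $X_j(p')\ge G_j(p)/(p_j')^\sigma=X_j(p)^{1-\sigma h_j}\ge1$. The reverse case is symmetric.

(c) If $X_j\neq1$ at the limit, then $\sum_kh_j(k)\ln X_j(p(k))$ diverges. This contradicts the convergence of $\ln p_j(k)$.

(d) Since $p_j'\le p_j+p_jX_j(p)$, finite value is preserved by (3). Let $N=\{j\mid X_j(p)<1\}$ and $r=p\wedge p'$. Then $r=p'$ on $N$ and $r=p$ elsewhere.

For $j\in N$ we have $X_j(r)\le X_j(p)^{1-\sigma h_j}\le1$ and $Z_j(p')\ge Z_j(r)$. Hence $(-Z_j(p'))_+\le-Z_j(r)$.

For $j\notin N$ put $D_j=Z_j(p)-Z_j(r)\ge0$ and $\tau=p_j'/p_j$. Then $1\le\tau^\sigma\le X_j(p)$, and
$$X_j(p')\ge\tau^{-\sigma}X_j(r)=\tau^{-\sigma}\big(X_j(p)-D_j/p_j\big)\ge1-\tau^{-\sigma}D_j/p_j .$$
Hence $Z_j(p')\ge-\tau^{1-\sigma}D_j\ge-D_j$. Summing over $j$, and using (3) at $r$ and at $p$,
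$$V(p')\le\sum_{j\notin N}Z_j(p)-\sum_jZ_j(r)=\sum_{j\notin N}Z_j(p)-1=V(p).\qquad\square$$

**Proof of Lemma 3:** Fix $i$. Let $b$ and $s_j$ be his income and shares at $(p,\mu)$. Put
$$\beta^+=\sum_lp_l\omega_{il}(\phi_l-\lambda)_+,\qquad\beta^-=\sum_lp_l\omega_{il}(\lambda-\phi_l)_+,\qquad\beta=\beta^++(\nu-\lambda\mu)_+m_i .$$
Let $f_j$, $f_j^-$ and $f_j^+$ be his spending on $j$ at $(q,\nu)$, at $(q,\nu)\wedge\lambda(p,\mu)$ and at $(q,\nu)\vee\lambda(p,\mu)$. By definition,
$$\Delta_i(\lambda)=\beta+\sum_{j\in S}(\lambda bs_j-f_j).$$

At the componentwise minimum, income is lower by $\beta$ than at $(q,\nu)$, and $f_j^-\le f_j$ for $j\notin S$. Hence $\sum_Sf_j\le\beta+\sum_Sf_j^-$. This income is also at most $\lambda b-\beta^-$. For $j\in S$, Assumption 2 therefore gives
$$f_j^-\le\lambda bs_j\Big(1-\frac{\beta^-}{\lambda b}\Big)^\theta\le\lambda bs_j-\theta s_j\beta^- .$$
This proves (4).

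At the componentwise maximum, income equals $\lambda b+\beta$, and $f_j\le f_j^+$ for $j\in S$. Hence $\Delta_i(\lambda)\ge\sum_{j\notin S}(f_j^+-\lambda bs_j)$. For $j\notin S$,
$$f_j^+\ge\lambda bs_j\Big(1+\frac{\beta^+}{\lambda b}\Big)^\theta\ge\lambda bs_j+\frac\theta2s_j\min\{\lambda b,\beta^+\}.$$
Since $\min\{\lambda b,\beta^+\}\ge\sum_lp_l\omega_{il}\min\{\lambda,(\phi_l-\lambda)_+\}$, this proves (5).

Now integrate over $\lambda\in(0,L)$. In (4), a pair with $\psi_l<\psi_j$ contributes at least $\frac\theta2a^i_{lj}(\psi_l-\psi_j)^2$. In (5), a pair with $\psi_j<\psi_l$ contributes at least
$$\frac\theta2a^i_{lj}\int_{\psi_j}^{\psi_l}\min\{\lambda-\psi_j,\psi_l-\lambda\}\,d\lambda=\frac\theta8a^i_{lj}(\psi_l-\psi_j)^2 .$$
The two bounds together give (6).

Finally, $\sum_S\lambda p_j\le\sum_Sq_j<\infty$. With (3), this shows that the series defining $\sum_i\Delta_i(\lambda)$ converge absolutely. Summing over $i$ first gives (7), because $Z(p,\mu)=0$. The right side of (7) is at most $\nu+V(q,\nu)$, and (8) follows from (6). □

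**Proof of Lemma 4:** Apply Lemma 3. In (a), take $\lambda=\nu=1$. In (b), take $\nu=0$, and note that $Z_j(q,0)=Z_j(q,1)$ on $S$, since no money holder desires a commodity in $S$. In both cases the right side of (7) is nonpositive. By (5), no arrow leads from $S$ to its complement, so $S=\emptyset$ or $S=J$. In (b), the hypothesis excludes $S=J$. In (a), $S=J$ would give $p$ finite value, contrary to (3). □

**Proof of Theorem 1:**

*Step 1: a lower barrier.* We construct $0<q(0)\le p(0)$ with $X(q(0),1)\ge\mathbf 1$. Let $K_0$ be the set of commodities desired by one fixed money holder. Let $K_{n+1}$ consist of the commodities outside $K_0\cup\dots\cup K_n$ that are reached by an arrow from $K_n$. These sets are finite and cover $J$. Give all commodities in $K_n$ the price $\varepsilon_n$, where $\varepsilon_0>\varepsilon_1>\dots>0$.

Each $j\in K_{n+1}$ is desired by a consumer $i$ who owns some $l\in K_n$. His income is at least $\varepsilon_n\omega_{il}$. All of $J_i$ lies in $K_0\cup\dots\cup K_{n+1}$, so $j$ is cheapest in $J_i$. By (2), he demands at least one unit of $j$ if $\varepsilon_{n+1}$ is small enough. For $K_0$, the same holds with the money holder's income. We choose the $\varepsilon_n$ successively, and small enough that $q(0)\le p(0)$.

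Let $q(k)$ be the run from $q(0)$ with the steps of $p(k)$. By Lemma 2, it is nondecreasing, has finite value, and satisfies $q(k)\le p(k)$ and $X(q(k),1)\ge\mathbf 1$.

*Step 2: relative prices are bounded.* By (3) and Lemma 2(d),
$$|X_j(p(k),1)-1|\le\frac{1+V(p(0),1)}{p_j(k)}.\tag{10}$$
As $p_j(k)\ge q_j(0)$, the demand for each commodity is bounded in $k$. By (2), incomes along the run satisfy $b_i\le C_i\min_{j\in J_i}p_j(k)$, with $C_i$ independent of $k$. So $p_l(k)/p_j(k)$ is bounded whenever $l\to j$, and hence for every pair $l,j$. The same applies to $q(k)$.

It follows that either all $q_j(k)$ converge or all tend to infinity. In the first case the limit is a monetary equilibrium, by Lemma 2(c). By Lemma 4(a), every monetary equilibrium lies above all $q(k)$. Thus the first case occurs exactly when a monetary equilibrium exists, and the limit $p^*$ is then the least one. In this case
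$$\liminf_k p(k)\ge p^*.\tag{11}$$

*Step 3: proof of (b).* Here $p_j(k)\ge q_j(k)\to\infty$. Fix a commodity $o$, and put $\nu_k=1/p_o(k)$ and $\hat p(k)=\nu_kp(k)$. By Step 2, every subsequence of $\hat p(k)$ has a further subsequence converging to some $\bar p>0$. By (10) and continuity, $(\bar p,0)$ is an equilibrium.

Let $(p,0)$ be any equilibrium with $p_o=1$. By Lemma 2(d) and homogeneity, $\nu_k+V(\hat p(k),\nu_k)\to0$. Applying (8) for each $L$ and passing to the limit shows that $\bar p/p$ is constant along arrows. Hence $\bar p=p$. This gives both uniqueness and convergence.

*Step 4: proof of (a).* If $p(0)\le p^*$, then $p(k)\le p^*$ by Lemma 2(a), and (11) suffices. Now let the steps equal $h$. Fix $\lambda>1$, and put $w=\lambda p^*$ and $r(k)=p(k)\vee w$. Note that $(w,\lambda)$ is an equilibrium.

For $r=r(k)$ we claim that
$$\sum_j\big(r_jX_j(r,\lambda)-w_j\big)=\sum_j(r_j-w_j)=:M_k<\infty.\tag{12}$$
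Consider the change in the spending of $i$ on $j$ from $(w,\lambda)$ to $(r,\lambda)$. It is nonnegative if $r_j=w_j$. On the other commodities, total spending at $(w,\lambda)$ is at most $\sum_jp_j(k)$. So the negative changes are summable, and the changes can be summed in either order. The two orders give the two sides of (12).

Put $T_j(k)=r_j(k)X_j(r(k),\lambda)^h$. Monotonicity of the update gives $T(k)\ge p(k+1)\vee w=r(k+1)$. The inequality $X^h\le1-h+hX$ and (12) give $\sum_j(T_j(k)-w_j)\le M_k$. Therefore
$$0\le\sum_j\big(T_j(k)-r_j(k+1)\big)\le M_k-M_{k+1}.$$
Hence each $p_j(k)$ stays in the interval $[q_j(0),\,w_j+M_0]$, and
$$T_j(k)-r_j(k+1)\to0.\tag{13}$$

Call $j$ *settled* if $\limsup_kp_j(k)\le p_j^*$. Suppose that $i$ holds money or owns a settled commodity, and let $j\in J_i$. For large $k$, his income at $(r(k),\lambda)$ exceeds his income at $(p(k),1)$ by at least a fixed positive amount. The finitely many prices on which $G_j$ depends stay in a compact set of positive vectors. By Assumption 2(iii), there is thus $\varepsilon>0$ with $G_j(r(k),\lambda)\ge(1+\varepsilon)G_j(p(k),1)$ for large $k$. This gives
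$$T_j(k)\ge(1+\varepsilon)^hp_j(k+1).$$
By (13), eventually $r_j(k+1)\ne p_j(k+1)$, that is, $p_j(k+1)<\lambda p_j^*$. Since $\lambda>1$ was arbitrary, $j$ is settled. By induction along the sets $K_n$, all commodities are settled. With (11), this gives $p(k)\to p^*$. □

The welfare proofs need bounds on the curvature of indifference surfaces. These follow from Assumption 2.

**Lemma 5 (Curvature)** *Let $x=x_i(p,b)$. There is a constant $K$, depending only on $\sigma$, for which the following hold.*

(a) *If $u_i(y)\ge u_i(x)$ and $\chi\ge0$, then $\sum_j\chi_j^2p_j(y_j-x_j)\ge-Kb(\operatorname{osc}_i\chi)^2$.*

(b) *If $|y_j/x_j-1|\le\eta\le1/2$ on $J_i$ and $p(y-x)\ge2b\eta^2/\theta$, then $u_i(y)\ge u_i(x)$.*

**Proof:** (a) By scaling, let $\max_{J_i}\chi_j=1$. Put $q_j=\chi_j^2p_j$ and $\eta=1-\min_{J_i}\chi_j^2\le2\operatorname{osc}_i\chi$. If $\eta>1/2$, then $q(y-x)\ge-b\ge-4b\eta^2$. So we may assume $\eta\le1/2$ and $qy<qx$.

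Any bundle at least as good as $x$ costs at least $b$ at prices $p$. Hence $(1-\eta)b\le qy\le b$, and $x'=x_i(q,qy)$ satisfies $px'\ge px$. By (1),
$$q(y-x)=q(x'-x)\ge(q-p)(x'-x)\ge-b\eta\big((1-\eta)^{-\sigma}-1\big).$$
The last bracket is at most a constant times $\eta$.

(b) The upper contour set at $y$ has a supporting vector $q$. By strict monotonicity and continuity, $q>0$ and $y=x_i(q,b')$ with $b'=qy$. Scale $q$ so that $q/p$ has maximum $1$, attained at $j$, and minimum $\lambda$, attained at $l$. By Assumption 2(i), $y_j\le x_{ij}(p,b')$ and $y_l\ge x_{il}(p,b'/\lambda)$. By (iii),
$$b'/b\ge(1-\eta)^{1/\theta},\qquad b'/(\lambda b)\le(1+\eta)^{1/\theta}.$$
Hence $\lambda\ge(1-2\eta)^{1/\theta}\ge1-2\eta/\theta$, and $q(y-x)\ge p(y-x)-(1-\lambda)\eta b\ge0$. So $x$ is affordable when $y$ is chosen. □

**Proof of Theorem 2:** The selected equilibrium satisfies the general condition by Theorem 1 and Lemma 2(d). For a run with uniform steps, take $(p(k),1)$ in the monetary case and $(\hat p(k),\nu_k)$ in the barter case.

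Now let $(p,\mu)$ satisfy the general condition, and let $b_i$ and $x_i$ be its incomes and bundles. The vectors $\psi(k)=(q(k)/p)\wedge\mathbf 1$ tend to $\mathbf 1$, and $p\psi(k)<\infty$. By (8) and (9),
$$\sum_ib_i\big(\operatorname{osc}_i\psi(k)\big)^2\le\frac{20}{\theta\delta}\big(\nu_k+V(q(k),\nu_k)\big)+\mu .$$
So the sequences $(\operatorname{osc}_i\psi(k))_{i\in I}$ are bounded in the Hilbert space $\ell^2(I)$ with weights $b_i$. They tend to zero in every coordinate, hence weakly. By Mazur's lemma, for each $n$ some finite convex combination of those with $k\ge n$ has norm at most $1/n$. Let $\chi(n)$ be the same combination of the $\psi(k)$. Since $\operatorname{osc}_i$ is convex,
$$0\le\chi(n)\le\mathbf 1,\qquad\chi(n)\to\mathbf 1,\qquad p\chi(n)<\infty,\qquad\sum_ib_i\big(\operatorname{osc}_i\chi(n)\big)^2\le n^{-2}.$$

Suppose that $(y_i)$ is a Pareto improvement, strict for consumer $i_0$. Then $p(y_{i_0}-x_{i_0})>0$. The prices $\pi_j(n)=\chi_j(n)^2p_j$ have finite value, so we may sum over all consumers. Feasibility and Lemma 5(a) give
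$$0\ge\sum_i\pi(n)(y_i-x_i)\ge\pi(n)(y_{i_0}-x_{i_0})-Kn^{-2}.$$
The right side tends to $p(y_{i_0}-x_{i_0})>0$, a contradiction. □

**Preliminaries for Theorems 3 and 4.** Fix a commodity $j_t$ of each date $t$. Let $P_t$ be the finite set of consumers born by date $t$. Let $I_t$ be the set of those alive at both $t$ and $t+1$, which is nonempty by Assumption 1. Choose $t_0$ so that no member of $I_t$ holds money for $t\ge t_0$.

Let $(p,\mu)$ be an equilibrium with share bound $\delta$, and put $B_t=\sum_{i\in I_t}b_i$. Each $J_i$ has at most $1/\delta$ elements. So each date has at most $1/\delta$ commodities, and each consumer belongs to at most $1/\delta$ sets $I_t$. Only members of $P_t$ trade commodities of dates up to $t$, and these markets clear. Adding their budget constraints gives
$$\sum_{i\in I_t}\ \sum_{t(j)>t}n_{ij}(p,\mu)=\mu.\tag{14}$$
In particular,
$$B_t\ge\mu,\qquad\text{and}\qquad p_j\ge\delta B_t\ \text{ if }t(j)=t.\tag{15}$$

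Next, let $q=\phi\circ p$, $t\ge t_0$ and $i\in I_t$. Then, with $C$ depending only on $\sigma$,
$$\sum_j\big|n_{ij}(q,1)-\phi_{j_t}n_{ij}(p,\mu)\big|\le Cb_i\operatorname{osc}_i\phi.\tag{16}$$
Indeed, $\sum_j|n_{ij}(p,\mu)|\le2b_i$, so we may replace $\phi_{j_t}$ by $\max_{J_i}\phi_j$. As $i$ holds no money, we may scale this maximum to one. The left side is then at most $4b_i$, which settles the case $\operatorname{osc}_i\phi\ge1/2$. Otherwise, apply (1) with the interval $[1-\operatorname{osc}_i\phi,\,1]$.

**Proof of Theorem 3:** If there is no monetary equilibrium, everything follows from Theorems 1(b) and 2. So let $(p^*,1)$ be the selected equilibrium.

*Step 1: every other equilibrium $(p,\mu)$, $\mu\in\{0,1\}$, has $\sum_t1/B_t<\infty$.* Put $\phi=p^*/p$. Let $L$ be the maximum of $\phi$ over the finitely many commodities desired by money holders. Apply Lemma 4(b) to the barriers $q(k)\uparrow p^*$ from the proof of Theorem 1. This gives $\phi\le L\mathbf 1$.

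We claim that $\mu L<1$. If $\mu=1$, then $p^*\le p$. Suppose that $p_j^*=p_j$ for some $j$. Market $j$ clears at both price systems, so by Assumption 2 every consumer who desires $j$ has the same income at both. Hence $p_l^*=p_l$ whenever $l\to j$, and Assumption 1 yields $p=p^*$. This was excluded, so $L<1$.

Since $V(q(k),1)=0$, inequalities (8) and (9) and Fatou's lemma give $\sum_iE_i<\infty$, where $E_i=b_i(\operatorname{osc}_i\phi)^2$. Now use (14) for both equilibria, then (16) and the Cauchy-Schwarz inequality. For $t\ge t_0$,
$$1-\mu L\le1-\mu\phi_{j_t}\le C\sum_{i\in I_t}b_i\operatorname{osc}_i\phi\le C\Big(B_t\sum_{i\in I_t}E_i\Big)^{1/2}.$$
Therefore
$$\sum_{t\ge t_0}\frac1{B_t}\le\frac{C^2}{\delta(1-\mu L)^2}\sum_iE_i<\infty .$$

*Step 2: an equilibrium with $H:=1+\sum_t1/B_t<\infty$ is inefficient.* This is the construction of Cass (1972), adapted to our assumptions. Put $v_t=\varepsilon(1+\sum_{s<t}1/B_s)$. For each $t$, every $i\in I_t$ gives up an amount of $j_t$ worth $v_tb_i/B_t$ and receives an amount of $j_{t+1}$ worth $v_{t+1}b_i/B_t$. All markets remain balanced, except that an amount of $j_1$ worth $\varepsilon$ is left over.

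For a consumer who takes part, let $\zeta=\max\{1/B_t\mid i\in I_t\}\le H$. The value of his bundle rises by at least $\varepsilon b_i\zeta^2$. Each of its components changes by a fraction of at most $\eta=\varepsilon H\zeta/\delta$. For $\varepsilon=\theta\delta^2/(2H^2)$, Lemma 5(b) shows that nobody loses. Giving the leftover to a consumer alive at date 1 yields a Pareto improvement. With Step 1 and Theorem 2, this proves (a).

*Step 3: proof of (b).* By (15), $p^*\ge\delta\mathbf 1$. So $p(0)\le\Lambda p^*$ for some $\Lambda\ge1$. We have $X(\Lambda p^*,1)\le X(\Lambda p^*,\Lambda)=\mathbf 1$. By Lemma 2, the run from $\Lambda p^*$ with the same steps stays above $p(k)$ and above $p^*$, and decreases to a monetary equilibrium $\hat p\le\Lambda p^*$.

The sums $B_t$ at $\hat p$ are at most $\Lambda$ times those at $p^*$. If $\hat p\ne p^*$, then $\sum_t1/B_t$ is finite at $\hat p$ by Step 1, and hence also at $p^*$. By Step 2, this contradicts Theorem 2. Thus $\limsup_kp(k)\le p^*$, and (11) completes the proof. □

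**Proof of Theorem 4:** Incomes refer to $(p^*,1)$. Positive constants $c,C$ may change from line to line but do not depend on $i,j,t,k$. By (15), $p^*\ge\delta\mathbf 1$ and $1\le B_t\le C$. Choose $\Lambda\ge1$ with $p^*/\Lambda\le p(0)\le\Lambda p^*$. By Lemma 2, the runs from these two bounds, with the same steps, enclose $p(k)$ and move monotonically towards $p^*$ without crossing it. It suffices to treat these two runs.

Let $q$ be a term of either run. Put $\phi=q/p^*$, $\xi=\mathbf 1-\phi$ and $Z=Z(q,1)$. Then $\xi_jZ_j\ge0$. By (1), $X_j(q,1)\in[\Lambda^{-\sigma},\Lambda^\sigma]$. So one round reduces $|\xi_j|$ by at least $c|Z_j|$, and reduces $\xi_j^2$ by at least $c\,\xi_jZ_j$. We show that, for some $\rho\in(0,1)$ independent of $q$,
$$\sum_j\rho^{t(j)}\xi_j^2\le C\sum_j\rho^{t(j)}\xi_jZ_j.\tag{17}$$
The left side, which is finite, then decreases geometrically in $k$, and the theorem follows.

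Write $n^*_{ij}=n_{ij}(p^*,1)$ and $E_i=b_i(\operatorname{osc}_i\phi)^2$, and define
$$\kappa_{ij}=\xi_j\Big(n_{ij}(q,1)-\frac{1+\phi_j}2\,n^*_{ij}\Big).$$
Market clearing at $p^*$ gives $\sum_i\kappa_{ij}=\xi_jZ_j$. At both price systems, the net purchases of $i$ sum to $m_i$. Hence
$$\sum_j\kappa_{ij}=\frac{m_i}2+\sum_j\Big(\frac{\phi_j^2}2n^*_{ij}-\phi_jn_{ij}(q,1)\Big)=\int_0^\Lambda\Delta_i(\lambda)\,d\lambda\ge cE_i.$$
The last step uses (6), (9), and the fact that only finitely many consumers hold money. For $t\ge t_0$ and $i\in I_t$, inequality (16) gives
$$\sum_j\Big|\kappa_{ij}+\frac12\xi_{j_t}^2n^*_{ij}\Big|\le C\big(|\xi_{j_t}|\,b_i\operatorname{osc}_i\phi+E_i\big).$$
Using (14), the Cauchy-Schwarz inequality and $B_t\le C$, we obtain for $t\geq t_0$
$$\sum_{t(j)\le t}\xi_jZ_j=\sum_{i\in P_t}\sum_j\kappa_{ij}-\sum_{i\in I_t}\sum_{t(j)>t}\kappa_{ij}\ \ge\ c\sum_{i\in P_t}E_i+\frac14\xi_{j_t}^2-C\sum_{i\in I_t}E_i.$$

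Multiply by $\rho^t$ and sum over $t\ge t_0$. The terms being weighted grow at most linearly in $t$, so the series converge absolutely. Let $t_i$ be the larger of $t_0$ and the birth date of $i$. The coefficient of $E_i$ is at least $\rho^{t_i}\big(c/(1-\rho)-C/\delta\big)$. This exceeds $\rho^{t_i}$ once $\rho$ is close enough to one. For such $\rho$,
$$\frac1{1-\rho}\sum_j\rho^{t(j)}\xi_jZ_j\ge\frac14\sum_{t\ge t_0}\rho^t\xi_{j_t}^2+\sum_i\rho^{t_i}E_i.$$
Finally, $B_t\ge1$ implies $(\xi_j-\xi_{j_t})^2\le\sum_{i\in I_t}E_i$ whenever $t(j)\in\{t,t+1\}$. This bounds every $\xi_j$ of date $t\ge t_0$ in terms of $\xi_{j_t}$, and the finitely many earlier ones in terms of $\xi_{j_{t_0}}$. The right side of the last display is therefore at least $c\sum_j\rho^{t(j)}\xi_j^2$, which proves (17). □
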